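\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\def\P{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[]{Optimal rates for approximating the non-backtracking spectrum by the adjacency spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral estimators of the number of communities are often analyzed by replacing every node degree with its expectation $d$. This turns the non-backtracking spectrum into a function of the adjacency spectrum. Le and Levina stated that the normalized error of this approximation is $O(d^{-1/8})$, and a theorem of Coste and Zhu gives $O((\log n/d)^{1/4})$. We determine the optimal exponent in both settings considered by Le and Levina. For general graphs with equal expected degrees, we construct an example that attains $(\log n/d)^{1/4}$. It also shows that the $d^{-1/8}$ bound fails when $d\ll\log^2 n$. When edge probabilities are small, we prove that the error is at most $d^{-1/2}$, up to logarithmic factors, for an expected adjacency matrix of any rank. A two-community block model just above the detection threshold attains this rate. Along the way we show that the Bethe Hessian estimator is a count of large adjacency eigenvalues, with a threshold determined to nearly optimal accuracy.
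\end{abstract}

\maketitle

\section{Introduction}

Most algorithms for community detection must be told how many communities to look for. Two of the fastest ways to supply this number are to count the large real eigenvalues of the non-backtracking matrix \cite{Krzakala} and to count the negative eigenvalues of the Bethe Hessian \cite{Saade}. Le and Levina \cite{LL} studied both estimators for networks with $n$ nodes and expected degree $d\gg\log n$.

On a regular graph, the spectra of both matrices are explicit functions of the adjacency spectrum. A random graph with equal expected degrees $d\gg\log n$ is almost regular, so one may apply the same formulas and bound the error. Write $\Delta$ for the largest distance from a non-backtracking eigenvalue to the spectrum predicted in this way, on the scale where the bulk has radius one. Wang and Wood \cite{WW} showed that $\Delta\to0$ for sufficiently dense Erd\H{o}s--R\'enyi graphs. The main technical result of \cite{LL}, Theorem~A.1, states that $\Delta=O(d^{-1/8})$ for inhomogeneous graphs. Coste and Zhu \cite{CZ} proved a Bauer--Fike theorem for quadratic eigenvalue problems, which gives $\Delta=O((\log n/d)^{1/4})$. As far as we know, this is the best available bound, and no matching example has been given.

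In this paper we find how far these bounds can be improved. The answer depends on the size of the edge probabilities. If they are unrestricted, as in \cite[Theorem~A.1]{LL}, the rate $(\log n/d)^{1/4}$ is optimal up to a constant. If they are small, as in the consistency theorems of \cite{LL}, the optimal exponent of $d$ is $1/2$. The upper bound in this case needs no assumption on the rank or the eigenvalue gaps of the expected adjacency matrix. It holds because the degree fluctuations, although of order $\sqrt d$ at a typical node, average out to a polylogarithmic quantity on every narrow spectral window at or just beyond the edge of the bulk.

Several related works locate the informative eigenvalues in terms of model parameters. For the non-backtracking matrix this was done in \cite{BLM,SM}. For the Bethe Hessian under the block model, see \cite{Hwang,SZ,DM}. In particular, Stephan and Zhu \cite{SZ} computed the average degree seen by an informative eigenvector, which is closely related to the shift behind our block model example. The corresponding shift of the adjacency edge of Erd\H{o}s--R\'enyi graphs is known from \cite{LS,HLY}. Our upper bound compares the two observed spectra directly, so it also covers signals at the detection threshold and models with many communities. Its proof combines a Schur complement argument in the style of \cite{EKYY,HKM} with a trace moment argument modeled on proofs of matrix Khintchine inequalities by integration by parts \cite{MJCFT}. The main new difficulty is that the matrix coefficients depend on the same edges as the random variables they multiply.

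\section{Preliminaries}

Let $A$ be the adjacency matrix of a random graph on $n$ nodes with independent edges and no loops, and put $p_{ij}=\E A_{ij}$. Let $D$ be the diagonal matrix of the degrees $d_i$. All nodes will have the same expected degree $d$, and we write
\[
q=(d-1)^{-1/2},\qquad V=q^2(D-dI).
\]
Eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. A scalar added to a matrix stands for that multiple of $I$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $n$ is always sufficiently large.

\subsection{The non-backtracking matrix}

We use the $2n\times2n$ form of the non-backtracking matrix, together with its approximation:
\[
B=\begin{pmatrix}0&D-I\\-I&A\end{pmatrix},\qquad
B_0=\begin{pmatrix}0&(d-1)I\\-I&A\end{pmatrix}.
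\]
The quantity bounded in \cite[Theorem~A.1]{LL} is
\[
\Delta=\max_{\beta\in\spec(qB)}\ \min_{\mu\in\spec(qB_0)}|\beta-\mu|.
\]
The eigenvalues of $qB_0$ are the solutions of $\mu+1/\mu=\lambda_k(qA)$, $1\le k\le n$. Those of $qB$ are the numbers $\beta$ for which $\beta^2-\beta qA+1+V$ is singular. Thus, for $\beta\neq0$,
\begin{equation}\label{eq:pencil}
\beta\in\spec(qB)\iff \beta+1/\beta\in\spec(qA-V/\beta).
\end{equation}
Since $\beta^2-\beta qA+1$ is normal, every $\beta\in\spec(qB)$ satisfies
\begin{equation}\label{eq:BF}
\min_{\mu\in\spec(qB_0)}|\beta-\mu|\,|\beta-1/\mu|\le\|V\|.
\end{equation}
Hence $\Delta\le\|V\|^{1/2}$, which is the bound of \cite{CZ}. The square root is lost only near $\pm1$, where $\mu$ and $1/\mu$ meet.

\subsection{The Bethe Hessian matrix}

The Bethe Hessian is $H(r)=(r^2-1)I-rA+D$. We write $\hat K(r)$ for its number of negative eigenvalues. The estimators BHa and BHm of \cite{LL} are $\hat K(r)$ with $r^2=\sum_id_i/n$ and $r^2=\sum_id_i^2/\sum_id_i-1$, respectively. With $w=qr$,
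\begin{equation}\label{eq:BH}
H(r)=wq^{-2}\big[\,w+1/w-(qA-V/w)\,\big].
\end{equation}
Let $N_A(x)$ be the number of eigenvalues of $A$ larger than $x$. For a $d$-regular graph and $r>0$, \eqref{eq:BH} gives $\hat K(r)=N_A(r+(d-1)/r)$.

\section{Rates of approximation}

We begin with the general setting of \cite[Theorem~A.1]{LL}.

\begin{assumption}\label{as:degree}
We have $\sum_jp_{ij}=d\ge C_0\log n$ for every $i$, where $C_0$ is a sufficiently large absolute constant.
\end{assumption}

Under this assumption, Bernstein's inequality gives $\|V\|\le C\sqrt{\log n/d}$ with probability at least $1-1/n$, and so $\Delta\le C(\log n/d)^{1/4}$. Our first result shows that neither the exponent nor the logarithm can be improved.

\begin{theorem}[Lower bound for general graphs]\label{thm:general}
For every even integer $d$ with $C_0\log n\le d\le\sqrt n/2$, there is a random graph satisfying Assumption~\ref{as:degree} such that $\|A-\E A\|\le\sqrt d$ always holds and, with probability at least $1-1/n$,
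\[
\Delta\ge\frac1{40}\Big(\frac{\log n}{d}\Big)^{1/4}.
\]
\end{theorem}

These graphs satisfy the hypotheses of \cite[Theorem~A.1]{LL}, so the bound $Cd^{-1/8}$ stated there fails when $d\ll\log^2n$. The proof in \cite{LL} uses $\|V\|=O(d^{-1/2})$, which omits a factor $\sqrt{\log n}$. This does not affect their consistency theorem for the non-backtracking estimator, where \eqref{eq:BF} can be used instead.

The example contains dense subgraphs. The consistency theorems of \cite{LL} exclude these by requiring $d^5\max p_{ij}\le n^{-1/13}$. We use a weaker condition.

\begin{assumption}\label{as:small}
The edge probabilities satisfy $\max_{i,j}p_{ij}\le d^{-4}$.
\end{assumption}

\begin{theorem}[Upper bound for small edge probabilities]\label{thm:upper}
Under Assumptions~\ref{as:degree} and \ref{as:small}, with probability at least $1-1/n$,
\[
\Delta\le\frac{(\log n)^8}{\sqrt d}.
\]
\end{theorem}

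The same argument identifies the Bethe Hessian estimator.

\begin{theorem}[The Bethe Hessian counts adjacency eigenvalues]\label{thm:count}
Let $\varepsilon=(\log n)^{15}/\sqrt{d-1}$. Under Assumptions~\ref{as:degree} and \ref{as:small}, with probability at least $1-1/n$,
\[
N_A\Big(r+\frac{d-1}r+\varepsilon\Big)\le\hat K(r)\le N_A\Big(r+\frac{d-1}r-\varepsilon\Big)
\]
simultaneously for all $r\in[\frac12\sqrt{d-1},\,2\sqrt{d-1}]$.
\end{theorem}

For comparison, Weyl's inequality gives this statement with $\varepsilon$ of order $\sqrt{\log n}$. Since Theorem~\ref{thm:count} is uniform in $r$, it applies to BHa and BHm as they are computed in practice. It also applies to the non-backtracking estimator with a threshold $r\ge\max_i\sqrt{d_i}$. Indeed, $H(r)/r$ has a positive definite derivative in that range, so $\hat K(r)$ is the number of eigenvalues of $B$ in $(r,\infty)$.

Both theorems are sharp up to logarithmic factors, already for the model $G(n,\frac an,\frac bn)$. Here there are two communities of size $n/2$, and the edge probabilities are $a/n$ within and $b/n$ between them. The two largest eigenvalues of $\E A$ are $d=(a+b)/2-a/n$ and $\lambda=(a-b)/2-a/n$.

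\begin{theorem}[Lower bound for the block model]\label{thm:sbm}
Consider $G(n,\frac an,\frac bn)$ with $d\le n^{1/50}$ and $\lambda=\sqrt{d-1}+\omega$, where $(\log n)^8\le\omega=o(\sqrt d)$. With probability tending to one, $B$ has a real eigenvalue $r_*=\lambda+o(1/\omega)$, and the eigenvalue of $B_0$ nearest to it is $\lambda+(1+o(1))/\omega$. Consequently
\[
\Delta\ge\frac{1-o(1)}{\omega\sqrt d}.
\]
Moreover, $\hat K(r_*)=1$ while $\lambda_2(A)=r_*+(d-1)/r_*+(2+o(1))/\sqrt d$.
\end{theorem}

Take $\omega=(\log n)^8$. For $(\log n)^{17}\le d\le n^{1/50}$, the worst-case error under Assumptions~\ref{as:degree} and \ref{as:small} then lies between $(1-o(1))(\log n)^{-8}d^{-1/2}$ and $(\log n)^{8}d^{-1/2}$. The last statement of the theorem shows that Theorem~\ref{thm:count} is false with $\varepsilon=1/\sqrt d$.

\section{Discussion}

The exponent $1/8$ of \cite{LL} can be raised to $1/4$ for general graphs and to $1/2$ for graphs with small edge probabilities, and no further in either case. Theorem~\ref{thm:count} also limits what can be gained from the Bethe Hessian when expected degrees are equal and large. Whatever the community structure, its answer can differ from that of adjacency thresholding only if an adjacency eigenvalue lies within $\varepsilon$ of the threshold.

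Three questions remain. We have not found the correct power of $\log n$ in Theorems~\ref{thm:upper} and \ref{thm:count}. We do not know the optimal rate when $\max p_{ij}$ lies between $d^{-4}$ and $1$. Finally, our lower bounds concern the matrix $B_0$ used in \cite{WW,LL}. The discrepancy in Theorem~\ref{thm:sbm} is a deterministic shift, so a corrected approximation might be more accurate under Assumption~\ref{as:small}.

\appendix

\section{Proof of Theorem~\ref{thm:general}}

We build a small graph with one special node $o$. Its adjacency matrix has an eigenvalue at about $2\sqrt d$ that is insensitive, to first order, to the degree of $o$. The non-backtracking matrix does respond to that degree.

\subsection{The construction}

Let $\theta=28/15$ and let $k$ be an even integer nearest to $\theta\sqrt d$. Take disjoint sets with
\[
|S_1|=d/2-1,\qquad |S_2|=d/2+1-k,\qquad |S_3|=d-k,\qquad |T|=d+2 .
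\]
Arrange each $S_i$ on a cycle and join every node to its $k$ nearest neighbors on that cycle. Join all of $S_1\cup S_2$ to all of $S_3$, and make $T$ a clique. Call the resulting adjacency matrix $A_0$. Now make the following independent changes.
\begin{itemize}
\item Delete each edge of the cycle on $S_1$ with probability $1/2$.
\item Delete each edge of a fixed Hamilton cycle of $T$ with probability $3/4$.
\item Add a node $o$. Join it to every node of $S_1$, and to each node of $T$ with probability $1/2$.
\end{itemize}
Every node now has expected degree $d$, and there are at most $3d$ nodes.

The network consists of $\lfloor n/(6d)\rfloor$ independent copies of this graph and at least $n/2\ge d(d+1)$ further nodes. We divide the latter into cliques on $d+1$ nodes and cliques on $d+2$ nodes with a perfect matching removed. These components are $d$-regular, with eigenvalues in $\{d,0,-1,-2\}$. The random edges in each copy form a star and two disjoint cycles, so $\|A-\E A\|\le\frac12\sqrt{d+2}+2\le\sqrt d$.

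\subsection{The two spectra}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider one copy. Put $\zeta=d_o-d$ and let $u$ be the indicator vector of the neighbors of $o$. Apart from $d+1$, $d$ and $2k-d$, all eigenvalues of $A_0$ lie in $[-k,k]$. We split $u$ into three orthogonal parts.
\begin{itemize}
\item Its restriction to $T$, centered on $T$, has eigenvalue $-1$ and squared norm $|T|/4-\zeta^2/|T|$.
\item The indicator of $S_1$, centered on $S_1\cup S_2$, has eigenvalue $k$ and squared norm $|S_1||S_2|/(d-k)=d/4+O(\sqrt d)$.
\item The remainder has squared norm $O(d)$ and lies in the span of the eigenvectors for $d+1$, $d$ and $2k-d$.
\end{itemize}
For $\sigma\in[0,1]$, the matrix $qA-\sigma V$ on this copy, with $o$ removed, differs from $qA_0$ by $O(q)$ in norm. Its resolvent is therefore uniformly bounded on $[1.9,3]$. Taking the Schur complement at $o$, we see that $x\in[1.9,3]$ is an eigenvalue of $qA-\sigma V$ on the copy exactly when $\Psi_\sigma(x)=0$, where $\Psi$ is continuous in $(\sigma,x)$ and
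\begin{equation}\label{eq:secular}
\Psi_\sigma(x)=\psi(x)+\sigma q^2\zeta+O(q+q^4\zeta^2),\qquad
\psi(x)=x-\frac1{4x}-\frac1{4(x-\theta)} .
\end{equation}
Our choice of $\theta$ gives $\psi(2)=0$. Also $\psi'\ge1$ on $[1.9,3]$ and $\psi'\le16$ on $[2,3]$.

Put $\delta=\sqrt{\log n/d}$. The variable $\zeta$ is a centered $\mathrm{Binomial}(d+2,\frac12)$. Hoeffding's inequality gives $\P(|\zeta|>2d\delta)\le n^{-3}$. The bound $\P(\zeta\le-j)\ge\frac1{15}e^{-16j^2/(d+2)}$, valid for integers $0\le j\le(d+2)/8$ \cite[Proposition~7.3.2]{MV}, gives $\P(\zeta\le-d\delta/10)\ge n^{-1/5}$. There are at least $\sqrt n/4$ copies. Hence, with probability at least $1-1/n$, all copies have $|\zeta|\le2d\delta$ and some copy has $\zeta\le-d\delta/10$.

On this event the error in \eqref{eq:secular} is $O(\kappa)$, where $\kappa=q+\delta^2$. The ratio $\kappa/\delta$ is as small as we wish when $C_0$ and $n$ are large. Taking $\sigma=0$ shows that all eigenvalues of $qA$ in $[1.9,3]$ equal $2+O(\kappa)$. Therefore
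\begin{equation}\label{eq:gap}
\text{no eigenvalue of $qB_0$ has real part in }[1+C\sqrt\kappa,\ 5/2].
\end{equation}
On a copy with $\zeta\le-d\delta/10$, consider the function $\beta\mapsto\Psi_{1/\beta}(\beta+1/\beta)$. At $\beta=2$ it is at least $\frac12-O(\delta)>0$. At $\beta=1+\sqrt\delta/20$ it is at most $16\delta/400-\delta/20+O(\kappa)<0$. By \eqref{eq:pencil}, $qB$ has an eigenvalue in $(1+\sqrt\delta/20,\,2)$. Together with \eqref{eq:gap}, this gives $\Delta\ge\sqrt\delta/40$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and \ref{thm:count}}\label{app:upper}

If $d<(\log n)^{16}$, the two theorems follow from $\|V\|\le C\sqrt{\log n/d}$, using \eqref{eq:BF} and Weyl's inequality respectively. We therefore assume $d\ge(\log n)^{16}$ and set
\[
L=(\log n)^3,\qquad \eta=q^2L^5=o(1).
\]
We say that an event has \emph{very high probability} if its complement has probability smaller than any fixed power of $1/n$. For later use we allow a small deterministic modification of $qA$. Let
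\begin{equation}\label{eq:X}
X=qA-N,\qquad N\text{ real symmetric},\quad\|N\|\le2,\quad\max_i\|Ne_i\|\le d^{-2}.
\end{equation}
The two theorems need only $N=0$.

For $z=x+it$ with $t>0$, let $G=(X-z)^{-1}$. Let $m=m(z)$ be the Stieltjes transform of the semicircle law, so that $m^2+zm+1=0$ and $|m|<1$. The modulus $|m|$ decreases in $t$, and
\begin{equation}\label{eq:m}
1-|m|^2=t|m|^2/\im m,\qquad |m'|\le|z^2-4|^{-1/2}.
\end{equation}
Define
\begin{align*}
\mathcal D&=\{z:\ |x|\le3,\ 1/d\le t\le n,\ 1-|m|^2\ge qL^2\},\\
\mathcal D_0&=\{z:\ 2\le|x|\le3,\ \eta\le t\le1\}.
\end{align*}
On $\mathcal D_0$ we have $\im m\le\sqrt t$ and $|m|\ge1/5$, so $\mathcal D_0\subset\mathcal D$ by \eqref{eq:m}. We need two lemmas, which are proved in Sections~\ref{sec:local} and \ref{sec:moment}.

\begin{lemma}\label{lem:local}
With probability at least $1-e^{-L/2}$, we have $\|V\|\le qL$, $q\|A-\E A\|\le L$, and
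\[
\max_{i,j}|G_{ij}-m\delta_{ij}|\le CqL\qquad\text{for all }z\in\mathcal D.
\]
\end{lemma}

\begin{lemma}\label{lem:moment}
With very high probability, $\|G^*VG\|\le3qLt^{-3/2}$ for all $z\in\mathcal D_0$.
\end{lemma}

The second lemma gains a factor $\sqrt t$ over the bound $\|G\|^2\|V\|$. This gain lets us control $V$ by the distance of $X$ from a given point.

\subsection{A relative bound for the degree fluctuations}

\begin{proposition}\label{prop:form}
With very high probability, for all real $x$ with $2\le|x|\le3$,
\begin{equation}\label{eq:form}
\pm V\preceq L^{-1}\big(|X-x|+\eta\big).
\end{equation}
Consequently, for all such $x$, all $\sigma\in[-2,2]$ and all $k$,
\begin{equation}\label{eq:compare}
|\lambda_k(X-\sigma V)-\lambda_k(X)|\le\tfrac12\big(|\lambda_k(X)-x|+\eta\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $t_j=2^j\eta$ and let $j_*$ be the first index with $t_{j_*}>1$. For $0\le j<j_*$, let $\Pi_j$ be the spectral projection of $X$ onto $[x-t_j,x+t_j]$. Put $\Pi_{j_*}=I$ and $\Pi_{-1}=0$. For $j<j_*$ and $z=x+it_j$, we have $\Pi_j=G(X-z)\Pi_j$ and $\|(X-z)\Pi_j\|\le\sqrt2\,t_j$. Lemma~\ref{lem:moment} therefore gives
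\[
\|\Pi_jV\Pi_j\|\le6qL\sqrt{t_j}.
\]
This also holds for $j=j_*$, because $\|V\|\le qL$.

Let $P_j=\Pi_j-\Pi_{j-1}$ and $Q=(|X-x|+\eta)^{-1/2}$. Then $\|QP_j\|\le\sqrt{2/t_j}$, and $\|P_iVP_j\|\le\|\Pi_jV\Pi_j\|$ for $i\le j$. Hence
\[
\|QVQ\|\le C\sum_{i\le j\le j_*}\frac{qL\sqrt{t_j}}{\sqrt{t_it_j}}\le\frac{CqL\log n}{\sqrt\eta}\le\frac1L ,
\]
which is \eqref{eq:form}. It follows that $X-\sigma V$ lies between the two matrices $X\pm\frac12(|X-x|+\eta)$. Both are increasing functions of $X$, so the min-max principle gives \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $X=qA$, $w=qr$, $\sigma=1/w$ and $x=w+1/w$. By \eqref{eq:BH}, $\hat K(r)$ counts the indices $k$ with $\lambda_k(X-\sigma V)>x$. By \eqref{eq:compare}, this inequality holds if $\lambda_k(X)>x+\eta$ and fails if $\lambda_k(X)\le x-\eta$. Since $\eta/q=\varepsilon$, the theorem follows.
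\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $X=qA$ and work on the events of Lemma~\ref{lem:local} and Proposition~\ref{prop:form}. It suffices to show that each $\beta\in\spec(qB)$ is within $C\sqrt\eta$ of $\spec(qB_0)$.

\medskip\noindent{\bf Real $\beta$ at distance at least $1/10$ from $\pm1$.}
Choose $\mu$ as in \eqref{eq:BF}, with $|\beta-\mu|\le|\beta-1/\mu|$. Then $|\beta-\mu|=o(1)$. Since $|\mu-1/\mu|\ge\min\{|\mu-1|,|\mu+1|\}$, we get $|\beta-1/\mu|\ge1/12$. Thus $|\beta-\mu|\le12qL$.

\medskip\noindent{\bf Real $\beta$ within $1/10$ of $\pm1$.}
By \eqref{eq:pencil}, $x=\beta+1/\beta$ equals $\lambda_k(X-V/\beta)$ for some $k$. Then \eqref{eq:compare} gives $|x-\lambda_k(X)|\le\eta$. If $\mu+1/\mu=\lambda_k(X)$, then
\[
|\beta-\mu|\,|\beta-1/\mu|=|\beta|\,|x-\lambda_k(X)|\le2\eta .
\]

\medskip\noindent{\bf Non-real $\beta$.}
For some unit vector $v$, the number $\beta$ solves the real quadratic equation $\beta^2-\beta\,v^*Xv+1+v^*Vv=0$. Hence $|\beta|^2=1+v^*Vv=1+O(qL)$. It remains to show that every point of the unit circle is within $C\sqrt\eta$ of $\spec(qB_0)$.

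Let $\varphi\in(0,\pi)$ satisfy $\sin\varphi\ge C_1\sqrt\eta$ for a large constant $C_1$. Put $x=2\cos\varphi$ and $t=\sqrt\eta\sin\varphi$. By \eqref{eq:m}, the values of $m$ at $x+it$ and $x+2it$ are within $\sqrt\eta$ of $m(x+i0)=-e^{-i\varphi}$, and both points belong to $\mathcal D$. By Lemma~\ref{lem:local}, $\im G_{11}=\sin\varphi+O(\sqrt\eta)$ at both points. If $X$ had no eigenvalue within $10t$ of $x$, the spectral theorem would give
\[
\im G_{11}(x+2it)\ge1.9\,\im G_{11}(x+it),
\]
which is impossible for large $C_1$. So $X$ has an eigenvalue $2\cos\varphi'$ with $|\varphi'-\varphi|\le10\sqrt\eta$, and $e^{\pm i\varphi'}\in\spec(qB_0)$. Every point of the circle is within $C\sqrt\eta$ of some such $e^{\pm i\varphi}$.
\end{proof}

\subsection{Entries of the resolvent}\label{sec:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $\xi_{ij}=A_{ij}-p_{ij}$ and $S=\E A/d$, and let $v$ be the diagonal of $V$. Each probabilistic estimate below fails with probability at most $n^Ce^{-L}$. The scalar and matrix Bernstein inequalities give
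\begin{equation}\label{eq:basic}
\|V\|\le qL,\qquad q\|A-\E A\|\le L,\qquad \|Sv\|_\infty\le q^2L .
\end{equation}
For the last bound, note that $(Sv)_i=q^2d^{-1}\sum_{j<l}(p_{ij}+p_{il})\xi_{jl}$ has coefficients at most $q^2$ and variance at most $q^4$.

Let $G^{(i)}$ be the resolvent of $X$ with row and column $i$ removed. Let $\Gamma=\Gamma(z)$ be the largest absolute value of an entry of $G-mI$ or of any $G^{(i)}-mI$. Fix $z\in\mathcal D$ and $i$, and condition on $G^{(i)}$. We only need the case where its entries are bounded by $2$. Note that $\|G^{(i)}\|\le d$.

The $i$th column of $X$ without its diagonal entry is $y=q\xi+\bar y$, where $\xi=(\xi_{ij})_{j\ne i}$. By Assumption~\ref{as:small} and \eqref{eq:X}, $\|\bar y\|\le3d^{-2}$. By \eqref{eq:basic}, $\|\xi\|^2\le\|\xi\|_1\le3d$. Since $\sum_jp_{ij}|G^{(i)}_{jl}|^2\le1$, Bernstein's inequality gives, for every $l$,
\begin{equation}\label{eq:linear}
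|(G^{(i)}y)_l|\le CqL,\qquad |c_l|\le CL,\quad\text{where }c_l=\sum_{j<l}\xi_{ij}G^{(i)}_{jl}.
\end{equation}
The off-diagonal part of $\xi^TG^{(i)}\xi$ is the martingale sum $2\sum_l\xi_{il}c_l$, and
\[
\sum_lp_{il}|c_l|^2\le d^{-4}\big(\|\xi\|_1\|G^{(i)}\|\big)^2\le9 .
\]
We stop this martingale before any $|c_l|$ exceeds $CL$ and apply Freedman's inequality, which bounds the sum by $CL^2$. The diagonal part is $\sum_jA_{ij}G^{(i)}_{jj}+O(1)$. By Bernstein's inequality, this equals
\[
md_i+\sum_jp_{ij}\big(G^{(i)}_{jj}-m\big)+O(L\sqrt d\,\Gamma+1).
\]
The terms of $y^TG^{(i)}y$ that involve $\bar y$ are $O(1/d)$.

Now suppose that $\Gamma\le1$. We use the Schur complement identities
\begin{gather*}
1/G_{ii}=X_{ii}-z-y^TG^{(i)}y,\qquad G_{ij}=-G_{ii}(G^{(i)}y)_j,\\
G_{jl}-G^{(i)}_{jl}=G_{ii}(G^{(i)}y)_j(G^{(i)}y)_l\qquad(j,l\ne i).
\end{gather*}
By \eqref{eq:linear}, the off-diagonal entries of $G$ are $O(qL)$, and the entries of $G$ and $G^{(i)}$ differ by $O(q^2L^2)$. Put $u_i=G_{ii}-m$. Since $q^2d_i=1+q^2+v_i$ and $-z-m=1/m$, the first identity becomes
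\[
1/m-1/G_{ii}=mv_i+(Su)_i+O(qL\Gamma+q^2L^2).
\]
Multiply by $mG_{ii}=m^2+mu_i$ and use the last bound in \eqref{eq:basic}. In the maximum norm, this gives
\[
u-m^3v=m^2S(u-m^3v)+O(\Gamma^2+q^2L^2).
\]
The matrix $S$ is stochastic and $1-|m|^2\ge qL^2$, so
\[
\Gamma\le CqL+C\,\frac{\Gamma^2+q^2L^2}{qL^2}.
\]
Thus $\Gamma\le qL^{3/2}$ implies $\Gamma\le CqL$.

Take a union bound over an $n^{-10}$-net of $\mathcal D$. Since $\Gamma$ is $2d^2$-Lipschitz, it takes no value in $[2CqL,\,qL^{3/2}/2]$ on $\mathcal D$. Every point of $\mathcal D$ is joined within $\mathcal D$ to the line $t=n$ by a vertical segment, and $\Gamma\le2/n$ on that line. The lemma follows by continuity.
\end{proof}

\subsection{The moment estimate}\label{sec:moment}

For a pair $e=\{i,j\}$, write $A_e,p_e,\xi_e$ for the corresponding entries. Let $J=J_e$ be the $n\times2$ matrix with columns $e_i,e_j$, and let $F=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. A prime denotes the value of a quantity after the edge $e$ is added. For every function $f$ of the graph,
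\begin{equation}\label{eq:stein}
\E[\xi_ef]=p_e\E\big[(1-A_e)(f'-f)\big].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Fix $z\in\mathcal D_0$ and put
\[
Y=G^*VG,\qquad k=\lceil(\log n)^{3/2}\rceil,\qquad\nu=t^{-1/2},\qquad\rho_0=qLt^{-3/2}.
\]
Since $V=q^2\sum_e\xi_eJ_eJ_e^T$, identity \eqref{eq:stein} gives
\begin{equation}\label{eq:trace}
\E\tr Y^{2k}=q^2\sum_ep_e\E\big[(1-A_e)(f_e'-f_e)\big],\qquad f_e=\tr(U^*Y^{2k-1}U),
\end{equation}
where $U=G^*J_e$. We first bound the random sum on the right on the event of Lemma~\ref{lem:local}.

\medskip\noindent{\bf Step 1: bounds at a single node.}
Let $b_i=(\E A)e_i/(d\sqrt t)$. We have $\|Ge_i\|^2=\im G_{ii}/t\le2\nu$. Also $\|Gb_i\|\le1$, because $\|(\E A)e_i\|\le d^{-3/2}$ and $t\ge1/d$. The same bounds hold for $G^*$, since $G$ is normal. For $v\in\{e_i,b_i\}$ it follows that
\[
\|Yv\|\le t^{-1}qL\sqrt{2\nu}\le2\nu^{-1/2}\rho_0 .
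\]
Define $\rho_i\ge\rho_0$ by
\[
\rho_i^{2k}=\rho_0^{2k}+\sum_{v\in\{e_i,b_i\}}\big(\nu^{-1}\|Y^kG^*v\|^2+\nu\|Y^kv\|^2\big).
\]
For any vector $y$, the sequence $\|Y^ay\|$ is log-convex in $a$. Interpolating between the endpoints, we obtain for $v\in\{e_i,b_i\}$
\begin{equation}\label{eq:interp}
\|Y^aG^*v\|\le2\nu^{1/2}\rho_i^a\quad(0\le a\le k),\qquad
\|Y^av\|\le2\nu^{-1/2}\rho_i^a\quad(1\le a\le k).
\end{equation}
The identity $q\E A=(X-z)+z+N-q(A-\E A)$ gives $\|G^*\E A\|\le2L/(qt)\le d/\sqrt t$. Combining this with $\|\E A\|=d$ and $\|G\|\le1/t$, we get
\begin{equation}\label{eq:sumrho}
\sum_{i=1}^n\rho_i^{2k}\le n\rho_0^{2k}+4t^{-3/2}\tr Y^{2k}.
\end{equation}

\medskip\noindent{\bf Step 2: adding one edge.}
Let $e=\{i,j\}$ be absent, and put $\rho=\max\{\rho_i,\rho_j\}$ and $G_e=J^TGJ$. We have $X'=X+qJFJ^T$ and $V'=V+q^2JJ^T$. Hence $G'=G-GJTU^*$ and $U'=U\Theta^*$, where
\[
T=qF(I+qG_eF)^{-1}=qF+O(q^2),\qquad\Theta=I-G_eT .
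\]
Therefore
\[
Y'-Y=-YJTU^*-UT^*J^TY+U\big(T^*J^TYJT+q^2\Theta^*\Theta\big)U^* .
\]
The matrix in parentheses is $O(q^2)$, since $\|J^TYJ\|\le4qL\nu\le1$.

Let $\mathcal U$ be the $n\times4$ matrix $[\nu^{-1/2}U,\ \nu^{1/2}\rho^{-1}YJ]$. Then $Y'-Y=\mathcal U(\mathcal C_1+\mathcal C_2)\mathcal U^*$, where
\[
\mathcal U\mathcal C_1\mathcal U^*=-q(YJFU^*+UFJ^TY),\qquad\|\mathcal C_1\|\le q\rho,\qquad
\|\mathcal C_2\|\le Cq^2(\rho+\nu)\le Cq\sqrt t\,\rho .
\]
By \eqref{eq:interp}, $\|\mathcal U^*Y^a\mathcal U\|\le C\rho^a$ for $0\le a\le2k-2$, and $\|U^*Y^{2k-1}U\|\le C\nu\rho^{2k-1}$.

Expand $U^*(Y')^{2k-1}U$ in powers of $Y'-Y$. The terms with exactly $l\ge1$ such factors have total norm at most $\nu\rho^{2k-1}(Ckq)^l$. Since $kq\le\sqrt t/L$, all terms with $l\ge2$ contribute $O(kq\sqrt t\,\nu\rho^{2k-1})$. So do the terms with $l=1$ that contain $\mathcal C_2$. Recall that $\sqrt t\,\nu=1$ and $\Theta=I-qG_eF+O(q^2)$. We conclude that
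\begin{equation}\label{eq:increment}
f_e'-f_e=-2q\sum_{a=0}^{2k-1}\re\tr\big[(J^TP_aJ)F(J^TQ_aJ)\big]+O(kq\rho^{2k-1}),
\end{equation}
where $P_a=GY^a$ and $Q_a=GY^{2k-1-a}G^*$. The term $a=0$ comes from $\Theta$.

\medskip\noindent{\bf Step 3: summing over edges.}
Fix $a$ and drop it from the notation. For $u,v\in\{e_i,b_i\}$, \eqref{eq:interp} gives
\[
|e_i^TPv|\le C\rho_i^a,\qquad|u^TQv|\le C\nu\rho_i^{2k-1-a}.
\]
For $a=0$, the first bound follows instead from $|G_{ii}|\le2$ and $\|Gb_i\|\le1$. We now sum over $j$ before taking absolute values:
\begin{align*}
\sum_ep_e\tr\big[(J^TPJ)F(J^TQJ)\big]
&=\sum_{i,j}p_{ij}(P_{ii}Q_{ji}+P_{ij}Q_{ii})\\
&=d\sqrt t\sum_i\big(P_{ii}\,b_i^TQe_i+e_i^TPb_i\,Q_{ii}\big)
=O\Big(d\sum_i\rho_i^{2k-1}\Big).
\end{align*}
The same bound holds with weights $p_eA_e$ in place of $p_e$. Indeed, each trace is $O(\nu\rho^{2k-1})$ and $\sum_jp_{ij}A_{ij}\le2d^{-3}$. By \eqref{eq:increment}, $\rho_i\ge\rho_0$ and \eqref{eq:sumrho},
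\[
\Big|q^2\sum_ep_e(1-A_e)(f_e'-f_e)\Big|\le\frac{Ckq}{\rho_0}\sum_i\rho_i^{2k}
\le\frac{Ck}L\big(\tr Y^{2k}+n\rho_0^{2k}\big).
\]

Outside the event of Lemma~\ref{lem:local}, the left side is at most $n^{Ck}$, and $n^{Ck}e^{-L/2}\le\rho_0^{2k}$. Since $k/L\to0$, \eqref{eq:trace} gives $\E\tr Y^{2k}\le n\rho_0^{2k}$. Thus $\P(\|Y\|>2\rho_0)\le n4^{-k}$. A union bound over an $n^{-10}$-net of $\mathcal D_0$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sbm}}

Let $\phi$ have entries $\pm n^{-1/2}$ according to the community labels. Put
\[
s=q\omega,\qquad\ell=q\lambda=1+s,\qquad X=qA-\ell\phi\phi^T .
\]
Then $\sqrt\eta\ll s\ll1$, and the results of Appendix~\ref{app:upper} apply to $X$. The matrix $\E X$ has eigenvalues $qd$, $0$ and $-qa/n$. The first is simple, and $(\E X)\phi=0$. For $\sigma\in[0,1]$ and $w=1+(1+o(1))s$, define
\[
x=w+1/w,\qquad R=R_\sigma=(x-X+\sigma V)^{-1},\qquad h=h_\sigma(w)=\phi^TR\phi .
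\]
We deduce the theorem from two lemmas and prove them afterwards.

\begin{lemma}\label{lem:edge}
With very high probability, the following hold uniformly in $\sigma\in[0,1]$ and $i,j$:
\begin{gather*}
\max_id_i\le2d,\qquad\lambda_1(X-\sigma V)\ge\sqrt d/2,\qquad\lambda_2(X-\sigma V)\le2+4\eta,\\
(R_0)_{ii}=1/w+o(s),\qquad R_{ii}=1+o(1),\qquad|R_{ij}|\le C .
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:h}
For deterministic $\sigma$ and $w$ as above, with probability tending to one,
\[
h_\sigma(w)=\frac1w+\big((1-\sigma)(2-\sigma)+o(1)\big)\frac{q^2}{2s}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
By Lemma~\ref{lem:edge}, $R$ is defined and continuous in $(\sigma,w)$ on the ranges used below. Since $qA=X+\ell\phi\phi^T$, the number $w+1/w$ is an eigenvalue of $qA-\sigma V$ exactly when $\ell h_\sigma(w)=1$. By interlacing, it is then the second largest one. For $w=\ell+\gamma q^2/s$ with $\gamma$ fixed, Lemma~\ref{lem:h} gives
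\[
\ell h_\sigma(w)-1=\big(\tfrac12(1-\sigma)(2-\sigma)-\gamma+o(1)\big)q^2/s .
\]
Take first $\sigma=0$. The sign changes near $\gamma=1$, so $\lambda_2(qA)=\mu+1/\mu$ with $\mu=\ell+(1+o(1))q^2/s$. By interlacing again, every other eigenvalue of $qB_0$ has real part at most $1+o(s)$ or at least $\sqrt d/3$.

Take next $\sigma=1/w=1-o(1)$. The sign now changes near $\gamma=0$. By \eqref{eq:pencil}, $qB$ has a real eigenvalue $\beta=\ell+o(q^2/s)$. Since $q^2/s=q/\omega=o(s)$, the eigenvalue of $qB_0$ nearest to $\beta$ is $\mu$. This proves the first claims with $r_*=\beta/q$.

Finally, $\beta+1/\beta=\lambda_2(qA-V/\beta)$, so $\hat K(r_*)=1$ by \eqref{eq:BH}. Also
\[
\lambda_2(qA)-(\beta+1/\beta)=(\mu-\beta)\Big(1-\frac1{\mu\beta}\Big)=(2+o(1))q^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
We use the following special case of \cite[Theorem~2.5 and Lemma~4.1]{BBK}. Let $Z$ be real symmetric, with zero diagonal and independent centered entries above it. Suppose that $\sum_j\E Z_{ij}^2\le1$, $\E Z_{ij}^2\le3/n$ and $|Z_{ij}|\le d^{-1/2}$, where $1\le d\le n^{1/50}$. Then for $\tau_0>1$, with probability at least $1-Cn^{3-c\sqrt d\log\tau_0}$, the weighted non-backtracking matrix of $Z$ has spectral radius less than $\tau_0$. On that event, the matrix $M(\tau)$ with entries
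\[
M_{ii}=1+\sum_j\frac{Z_{ij}^2}{\tau^2-Z_{ij}^2},\qquad M_{ij}=-\frac{\tau Z_{ij}}{\tau^2-Z_{ij}^2}\quad(i\ne j)
\]
is nonsingular for all $\tau\ge\tau_0$.

Apply this to $Z=(A-\E A)/\sqrt d$ with $\tau_0=1+(\log n)/\sqrt d$, and work also on the events of Appendix~\ref{app:upper}. Since $M(\tau)\to I$ as $\tau\to\infty$, we have $M(\tau_0)\succeq0$. Expanding the entries gives, in operator norm,
\[
\tau_0M(\tau_0)=\tau_0+\frac D{\tau_0d}-Z-\frac{d^{-3/2}}{\tau_0^2-1/d}\,A+O(1/d).
\]
Here $\tau_0+D/(\tau_0d)=2+V+O(q^2L^2)$. Also $A\succeq-2L\sqrt d$, because $\E A\succeq-a/n$. It follows that
\[
q(A-\E A)-V\preceq2+Cq^2L^2\preceq2+\eta/2 .
\]
As $\E X$ has only one positive eigenvalue, $\lambda_2(X-V)\le2+\eta/2$. Using \eqref{eq:compare} at the point $2$ gives first $\lambda_2(X)\le2+2\eta$, and then $\lambda_2(X-\sigma V)\le2+4\eta$. The bounds on $\lambda_1$ and on the degrees follow from Lemma~\ref{lem:local}.

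The distance from $x$ to $\spec(X)$ is now at least $s^2/2\ge\eta$. For $z=x+i\eta$, the spectral theorem therefore gives
\[
|(R_0)_{ii}+G_{ii}(z)|\le2\im G_{ii}(z)\le C\sqrt\eta .
\]
Since $m(z)=-1/w+O(\sqrt\eta)$, we get $(R_0)_{ii}=1/w+o(s)$. The only negative eigenvalue of $R_0$ is $O(q)$, so $|R_0|$ has bounded diagonal. By \eqref{eq:form}, $K=|R_0|^{1/2}V|R_0|^{1/2}$ has norm at most $2/L$. The identity
\[
R_\sigma=|R_0|^{1/2}(\operatorname{sgn}R_0+\sigma K)^{-1}|R_0|^{1/2}
\]
shows that all entries of $R_\sigma-R_0$ are $O(1/L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Let $\Omega$ be the event described in Lemma~\ref{lem:edge}. It does not depend on $\sigma$ and is invariant under exchanging the communities. Redefine $R$ to be zero outside $\Omega$, so that $\|R\|\le2/s^2\le d$ always. Put
\[
y=R\phi,\qquad R_e=J^TRJ,\qquad\Sigma=qF-\sigma q^2I .
\]
On $\Omega$ we have
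\begin{equation}\label{eq:resolvent}
xR=I+(\E X)R+\sum_e\xi_eJ_e\Sigma J_e^TR .
\end{equation}
If the graph belongs to $\Omega$ both before and after adding $e$, then
\begin{equation}\label{eq:update}
J^TR'=(I-R_e\Sigma)^{-1}J^TR,\qquad R'-R=RJ\Sigma J^TR' .
\end{equation}
We apply \eqref{eq:stein} and the Efron--Stein inequality $\Var f\le\sum_ep_e\E[(1-A_e)(f'-f)^2]$ to polynomially bounded functions. For each $e$, the graphs for which \eqref{eq:update} is unavailable have weight at most $2\P(\Omega^c)$ in these formulas, so we omit them. We call a term \emph{negligible} if its expected absolute value is $O(d^{10}/\sqrt n)$, which is $o(q^2)$.

\medskip\noindent{\bf Step 1: concentration.}
The averages of $R_{ii}$ over the two communities have a common expectation $g$. By \eqref{eq:update}, adding an edge changes each by $O(d^2/n)$, so their variances are $O(d^5/n)$. Hence, up to errors that are negligible uniformly in $j$,
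\begin{equation}\label{eq:average}
\sum_ip_{ij}R_{ii}=dg,\qquad\phi_j^{-1}\sum_ip_{ij}\phi_iR_{ii}=\lambda g .
\end{equation}

Similarly, $|h'-h|\le C(y_i^2+y_j^2)$, so $\Var h\le Cd\sum_i\E y_i^4$. To bound this sum, put $\kappa=d^2/\sqrt n$. By \eqref{eq:resolvent},
\[
xy_i=O(\kappa)+\sum_j\xi_{ij}(qy_j-\sigma q^2y_i).
\]
Multiply by $y_i^3$ and apply \eqref{eq:stein}. By \eqref{eq:update}, adding $\{i,j\}$ changes $y_i^3(qy_j-\sigma q^2y_i)$ by
\[
q^2R_{jj}y_i^4+O(q^2)\big(|y_i|^3|y_j|+y_i^2y_j^2\big)+O(q^3)\big(y_i^4+y_j^4\big).
\]
Sum over $i$ and $j$, using $p_{ij}\le3d/n$, $\|y\|\le d$ and $R_{jj}=1+o(1)$. This gives
\[
(x-1-o(1))\sum_i\E y_i^4\le C\sum_i\E\big(\kappa|y_i|^3+\kappa^2y_i^2\big).
\]
Since $x\ge2$, Young's inequality yields $\sum_i\E y_i^4\le Cn\kappa^4$. Thus $\Var h\le Cd^9/n$, and it remains to compute $\E h$.

\medskip\noindent{\bf Step 2: the trace of $R$.}
Take the normalized trace in \eqref{eq:resolvent}. The term with $\E X$ is negligible. By \eqref{eq:stein} and \eqref{eq:update}, up to negligible terms,
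\[
xg=1+\frac1n\sum_ep_e\E\Big[(1-A_e)\sum_{l\ge2}\tr(\Sigma R_e)^l\Big].
\]
For every $i$ we have $\sum_jp_{ij}(A_{ij}+|R_{ij}|)\le Cd^2/\sqrt n$. Here and in Step~3 we may therefore replace $1-A_e$ by $1$ and $R_e$ by its diagonal part, at negligible cost. After this replacement,
\[
\sum_{l\ge2}\tr(\Sigma R_e)^l=2q^2R_{ii}R_{jj}+2q^4\big(\sigma^2-3\sigma+1+o(1)\big).
\]
The terms $\sigma^2$, $-3\sigma$ and $1$ come from $l=2$, $3$ and $4$. Put $c_\sigma=(1-\sigma)(2-\sigma)$. Using \eqref{eq:average}, $dq^2=1+q^2$ and $g=1+o(1)$, we obtain $xg=1+g^2+(c_\sigma+o(1))q^2$. Equivalently,
\[
(w-g)(g-1/w)=(c_\sigma+o(1))q^2 ,
\]
uniformly in $\sigma$. Now $w-1/w\sim2s\gg q$, so $g$ is within $O(q^2/s)$ of either $w$ or $1/w$. At $\sigma=0$ the second alternative holds by Lemma~\ref{lem:edge}, and $g$ is continuous in $\sigma$. Hence
\begin{equation}\label{eq:g}
g=1/w+(c_\sigma+o(1))\,q^2/(2s).
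\end{equation}

\medskip\noindent{\bf Step 3: the direction $\phi$.}
Multiply \eqref{eq:resolvent} by $\phi$ on both sides and recall that $(\E X)\phi=0$. As in Step~2, up to negligible terms,
\[
x\E h=1+\E\sum_{i,j}p_{ij}\phi_i\big(T^e_{ii}y_i+T^e_{ij}y_j\big),\qquad T^e=\Sigma\sum_{l\ge1}(R_e\Sigma)^l,
\]
where $e=\{i,j\}$ and $R_e$ is diagonal. The entries of $T^e$ are
\begin{align*}
T^e_{ii}&=q^2R_{jj}+q^4\big(\sigma^2-3\sigma+1+o(1)\big),\\
T^e_{ij}&=q^3(R_{ii}R_{jj}-\sigma R_{ii}-\sigma R_{jj})+O(q^5).
\end{align*}
Sum the terms with $T^e_{ii}$ over $j$ and those with $T^e_{ij}$ over $i$. By \eqref{eq:average} and $\sum_ip_{ij}\phi_i=\lambda\phi_j$, the two sums equal, up to negligible terms,
\[
\big(dq^2g+dq^4(\sigma^2-3\sigma+1)\big)h+o(q^2)\|y\|
\quad\text{and}\quad
q^3\lambda(1-2\sigma)h+o(q^2)\|y\| .
\]
Since $q^3\lambda=O(q^2)$, it follows that
\[
\big(x-g+O(q^2)\big)\E h=1+o(q^2)\big(1+\E\|y\|\big).
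\]
The only negative eigenvalue of $R$ is $O(q)$. Therefore $\|y\|^2\le\|R\|(h+Cq)$, and so $\|y\|\le C(1+h)/s$. As $x-g=1+o(1)$, we get first $\E h=O(1)$ and then
\[
\E h=\frac1{x-g}+o(q^2/s).
\]
Substituting \eqref{eq:g} and $x=w+1/w$ proves the lemma.
\end{proof}

\end{document}
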